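# Minimax Change Detection and Estimation in Relative $\mathcal A$-Distance over Arbitrary VC Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two independent collections of $n$ i.i.d. sensor locations are compared in the relative $\mathcal A$-distance, where $\mathcal A$ has finite VC-dimension $d$. For a fixed error probability below $1/2$, we study three quantities in the worst case over distributions: the smallest valid threshold, the smallest change that any detector can find, and the smallest loss in locating a change. One combinatorial count $N(n)$ governs all three. Each equals $(2+o(1))\sqrt{\ln N(n)/n}$ whenever $\ln N(n)/(d\ln 2d)\to\infty$. Hence, for every fixed VC class, either all three are $O(n^{-1/2})$, or the empirical relative distance gives a detector and an estimator that are asymptotically minimax, including the constant. The limits are evaluated for disks, axis-aligned rectangles and axis-aligned stripes.**

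***Index Terms*— Nonparametric change detection, relative deviations, minimax detection boundary, Vapnik-Chervonenkis theory.**

## I. Introduction

A fusion center collects the locations of $n$ alarmed sensors at each of two times. It must decide whether their distribution has changed and, if so, where. He, Ben-David and Tong [1], building on [2], scan a class $\mathcal A$ of regions and divide the observed change in each region by the square root of its mass. The resulting statistic, the relative $\mathcal A$-distance, responds to changes in regions of small probability. For a class of VC-dimension $d$, they show that the threshold

$$\sqrt{\frac4n\ln\frac{2(2n+1)^d}{\alpha}}\tag{1}$$

keeps the false alarm probability below $\alpha$ under every distribution.

They use (1) to measure sensitivity and to plan sample sizes, and their simulations find it conservative. Three questions remain. What is the true distribution-free threshold for a given class? Can another detector find smaller changes? How accurately can a change be located?

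### A. Summary of Results

We introduce the *head count* $N(n)$ of a class. It counts only intersections with at most $d$ points, on at most $n$ points arranged in logarithmically many layers. Fix an error probability $\alpha<1/2$ and $\gamma\in(0,1]$. We prove that, for every VC class and every $n$, both the smallest valid threshold and the minimax estimation loss satisfy

$$(4-\gamma)\ln N(n)-Cd\ \le\ n\cdot(\text{quantity})^2\ \le\ (4+\gamma)\ln N(n)+Cd,$$

where $C$ depends only on $\alpha$ and $\gamma$. The smallest detectable change obeys the same bounds, with $Cd\ln 2d$ in place of $Cd$ on the left. The lower bounds for detection and estimation apply to all procedures. The upper bounds are attained by the procedures of [1], once the threshold is corrected.

Every fixed VC class therefore falls into one of three regimes:

- all three quantities are $O(n^{-1/2})$;
- all three are asymptotic to $2\sqrt{\ln\ln n/n}$;
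- all three are asymptotic to $2\sqrt{\ln N(n)/n}$, with $N(n)\ge n$.

For disks, axis-aligned rectangles and axis-aligned stripes, the optimal sample size for small changes is asymptotically $1/3$, $1/2$ and $1/4$ of that suggested by (1).

The main difficulty is the lower bound, because the members of an arbitrary class may overlap in any pattern. We extract a regular tree of small intersections and give each level a mass proportional to the logarithm of its branching. All levels then become detectable at the same signal strength, which makes the union bound asymptotically exact.

### B. Related Work and Organization

Relative deviation bounds of order $\sqrt{d\ln n/n}$ are due to Vapnik and Chervonenkis; see [3]. Li, Long and Srinivasan [4] proved related bounds that are optimal for the worst class of dimension $d$. Alexander [5] and Giné and Koltchinskii [6] treat weighted empirical processes under a given distribution through a capacity function. Hanneke and Yang [7] showed that the star number is the worst-case value of that capacity. These works already point to the distinction between $\ln\ln n$ and $\ln n$, and the $\ln\ln n$ law for half-lines is classical [8].

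The closest general results known to us are those of Zhivotovskiy and Hanneke [9]. They bound classification risk by worst-case local entropy, with lower bounds that match up to constant factors under a regularity condition. Our results concern a different loss. They need no such condition and identify the leading constant.

Sharp detection boundaries for scan statistics are known for particular shapes and regular sensor layouts [10]–[12]. For general set systems, Addario-Berry et al. [13] give upper and lower bounds, and the scan need not be optimal in their model. Here we take the worst case over distributions, as in [1].

Several tools are borrowed. Lemma A.3 is a multiscale form of the shallow packing lemma [14], [15], whose relation to local entropy is studied in [16]. Its proof combines Dudley's sampling argument [17], Pajor's lemma [18] and Clarkson–Shor thinning [19]. Lemma C.2 uses the fractional moment method of Kahane and Peyrière [20]. Random paths in trees were used as alternatives in [21].

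Section II defines the three quantities, Section III states the results, and Section IV evaluates them for specific classes. The main proofs are in the Appendix.

## II. The Problem Statement

### A. The Model

Let $(X,\mathcal F)$ be a measurable space, and let $\mathcal A\subseteq\mathcal F$ have VC-dimension $d$ with $1\le d<\infty$. We make the usual measurability assumptions of VC theory, which hold for countable classes and for those of Section IV. The collections $S_1,S_2$ are independent, and $S_i$ consists of $n$ i.i.d. points from an arbitrary distribution $P_i$. We write $S_i(A)$ for the fraction of these points in $A$, counted with multiplicity.

### B. Distance Measure

With the convention $0/0=0$, put

$$\phi_A(P_1,P_2)=\frac{|P_1(A)-P_2(A)|}{\sqrt{(P_1(A)+P_2(A))/2}},\qquad \phi_{\mathcal A}=\sup_{A\in\mathcal A}\phi_A .$$

The supremum is the relative $\mathcal A$-distance. It is at most $\sqrt2$.

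### C. Detection and Estimation

The *scan detector* of [1] declares a change when $\phi_{\mathcal A}(S_1,S_2)$ exceeds a threshold. The *scan estimator* returns a set $A\in\mathcal A$ maximizing $\phi_A(S_1,S_2)$. Fix $\alpha\in(0,1/2)$.

**Threshold.** Let $\epsilon_n$ be the infimum of all $\epsilon\ge0$ such that $\Pr\{\phi_{\mathcal A}(S_1,S_2)>\epsilon\}\le\alpha$ whenever $P_1=P_2$.

**Detection radius.** Let $\rho_n$ be the infimum of all $\rho\ge0$ for which some detector has false alarm probability at most $\alpha$ whenever $P_1=P_2$, and miss probability at most $\alpha$ whenever $\phi_{\mathcal A}(P_1,P_2)>\rho$.

**Estimation loss.** Let $\lambda_n$ be the infimum of all $\lambda\ge0$ for which some estimator $\hat A$ satisfies, for all $P_1,P_2$,

$$\Pr\{\phi_{\hat A}(P_1,P_2)<\phi_{\mathcal A}(P_1,P_2)-\lambda\}\le\alpha .$$

The competing procedures may be randomized, and $\hat A$ may be any set in $\mathcal F$.

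## III. Performance Guarantee and Its Converse

**Head count.** A *layering of size $n$* is a sequence of at most $b(n)=1+\lfloor\log_2n\rfloor$ disjoint sets $B_1,B_2,\ldots\subseteq X$, with at most $n$ points in total. If $A$ meets some layer, its *head* is $A\cap B_l$ for the first layer that it meets. Let $N(n)$ be the largest number of distinct heads with at most $d$ points that the members of $\mathcal A$ have in a layering of size $n$. Put

$$\Lambda(n)=\ln N(n).$$

One should think of each layer as much heavier than the next, so that the head of a set determines its statistic. Let $N_0(n)$ be the same maximum with only one layer allowed. Then

$$1\le N_0(n)\le N(n)\le b(n)N_0(n).\tag{2}$$

**Theorem 3.1 (Deviation Bound):** For every $\gamma\in(0,1]$ there is a constant $C=C(\gamma)$ with the following property. For all $\mathcal A,n,P_1,P_2$ as in Section II and all $t\ge0$, with probability at least $1-e^{-t}$, every $A\in\mathcal A$ satisfies

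$$\phi_A(S_1,S_2)\le\phi_A(P_1,P_2)+\sqrt{\frac{(4+\gamma)(\Lambda(n)+t)+Cd}{n}}.\tag{3}$$

The proof is in Appendix B. In particular, the false alarm probability at threshold $\epsilon$ is at most $e^{Cd}N(n)e^{-n\epsilon^2/(4+\gamma)}$.

**Theorem 3.2 (Minimax Limits):** For every $\gamma\in(0,1]$ and $\alpha\in(0,1/2)$ there is a constant $C=C(\gamma,\alpha)$ such that, for all $\mathcal A$ and $n$ as in Section II,

$$n\epsilon_n^2,\ n\lambda_n^2,\ n\rho_n^2\ \le\ (4+\gamma)\Lambda(n)+Cd,\tag{4}$$

$$n\epsilon_n^2,\ n\lambda_n^2\ \ge\ (4-\gamma)\Lambda(n)-Cd,\tag{5}$$

$$n\rho_n^2\ \ge\ (4-\gamma)\Lambda(n)-Cd\ln 2d.\tag{6}$$

The scan detector and the scan estimator attain (4).

The proof is in Appendix C. The next two corollaries are proved in Appendix D.

**Corollary 3.3 (All Sample Sizes):** For every $\mathcal A$ and $n$, the numbers $1+n\epsilon_n^2$, $1+n\lambda_n^2$ and $1+\Lambda(n)$ agree up to factors depending only on $\alpha$.

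**Corollary 3.4 (Trichotomy):** Fix $\mathcal A$ and $\alpha$, and let $n\to\infty$. Exactly one of the following holds.

1. $N$ is bounded, and $\epsilon_n,\rho_n,\lambda_n=O(n^{-1/2})$.
2. $N_0$ is bounded but $N$ is not, and $\epsilon_n\sim\rho_n\sim\lambda_n\sim2\sqrt{\ln\ln n/n}$.
3. $N_0(n)\ge n$ for all $n$, and $\epsilon_n\sim\rho_n\sim\lambda_n\sim2\sqrt{\ln N_0(n)/n}$.

We add three remarks. First, the usual parameters cannot replace $N$. Half-lines and singletons on the real line both have growth function $n+1$, yet they fall in cases 2 and 3 respectively. The class of all sets of at most $d$ integers has $\Lambda(n)\sim d\ln n$. The class consisting of all singletons of integers and all subsets of $\{1,\dots,d\}$ has $\Lambda(n)\sim\ln n$. These two classes both have dimension $d$ and infinite star number.

Second, the term $d\ln2d$ in (6) cannot be replaced by $o(d\ln d)$. Take all subsets with at most $d$ points of a space of size $m=\lceil d^{1.1}\rceil$, and let $n=d^2$. Then $\Lambda(n)\ge0.1\,d\ln d$. The tester of [22] detects squared Hellinger distance $h$ from $\tilde O(m^{3/4}/h)$ samples, and $\phi_{\mathcal A}^2\le8h$. Hence $n\rho_n^2=o(d)$.

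Third, the result also gives the order of the one-sample relative deviation. Let $q_n(\alpha)$ be the worst-case upper $\alpha$-quantile of $\phi_{\mathcal A}(P_1,S_1)$. The distance $\phi_A$ satisfies the triangle inequality [1], [2], and $\mathbb E\,\phi_A(P_1,S_1)^2\le2/n$. Symmetrization therefore gives

$$\tfrac12\epsilon_n(2\alpha)\le q_n(\alpha)\le\epsilon_n(\alpha/2)+2/\sqrt n .$$

So for $\alpha<1/4$, Corollary 3.3 applies to $1+nq_n^2$ as well.

## IV. Disks, Rectangles and Stripes

All planar sets in this section are closed.

**Proposition 4.1:** We have $N_0(n)=\Theta(n)$ for disks and for axis-aligned stripes, and $N_0(n)=\Theta(n^2)$ for axis-aligned rectangles. For half-lines $(-\infty,x]$, we have $N(n)=b(n)$.

*Proof:* Singletons give the lower bounds for disks and stripes. Disks cut out $O(nk^2)$ subsets of size at most $k$ from $n$ points [19]. General position may be assumed here, after enlarging the disks slightly and perturbing the points. A stripe containing at most four points covers at most four consecutive values of one coordinate, which leaves at most $8n$ choices.

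For rectangles, fix a leftmost and a rightmost point of the subset. Among the points in the slab between them, the subset covers at most four consecutive ordinates, including that of the leftmost point. This gives at most $10n^2$ subsets. Conversely, take the points $(i,m+1-i)$ for $1\le i\le m=\lfloor n/2\rfloor$, together with their negatives. A rectangle cuts out any pair having one point in each group.

For half-lines, each layer has at most one head of size one. Singleton layers in decreasing order attain this bound. ∎

Thus $\rho_n^2\sim4\kappa\ln n/n$, where $\kappa=1$ for disks and stripes and $\kappa=2$ for rectangles. As $\phi\to0$, the sample size that is necessary and sufficient to detect every change larger than $\phi$ is

$$n\sim 8\kappa\,\phi^{-2}\ln(1/\phi).$$

The threshold (1) gives this expression with $d$ in place of $\kappa$.

Our lower bounds use finitely supported distributions. For these three planar classes, the bounds on $\epsilon_n$ and $\rho_n$ also hold among distributions with densities. To see this, enlarge the finitely many sets used in the proof slightly, and spread each atom uniformly over a sufficiently small disk.

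## V. Conclusion

The head count determines the worst-case threshold and estimation loss in relative $\mathcal A$-distance for every VC class, in the sense of Corollary 3.3. For every fixed class with unbounded head count, it gives the exact asymptotic limits of detection and estimation, and the scan attains both. Table I compares these limits with (1).

**TABLE I. Leading Terms as $n\to\infty$**

| Class | $d$ | $n\times$ square of (1) | $n\epsilon_n^2,\ n\rho_n^2,\ n\lambda_n^2$ |
|---|---|---|---|
| Half-lines | 1 | $4\ln n$ | $4\ln\ln n$ |
| Disks | 3 | $12\ln n$ | $4\ln n$ |
| Axis-aligned rectangles | 4 | $16\ln n$ | $8\ln n$ |
| Axis-aligned stripes | 4 | $16\ln n$ | $4\ln n$ |

These results concern equal sample sizes and the worst distribution. A scale-dependent calibration can still gain power against particular alternatives [12]. We have not optimized $C$, so (3) need not improve on (1) for small $n$. We also do not determine the leading constant when $\Lambda(n)=O(d)$, or the order of $\rho_n$ when $\Lambda(n)=O(d\ln2d)$.

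## Appendix

Throughout, $c$ denotes an absolute constant and $C_\xi$ a constant depending only on a small parameter $\xi$. Their values may change between occurrences.

### A. Preliminary Lemmas

For $v\in\mathbb R^2$ write $|v|=|v_1|+|v_2|$. For vectors with nonnegative entries, put

$$T(v)=\frac{v_1-v_2}{\sqrt{|v|}},\qquad D(v'\|v)=\sum_{i=1}^2\Big(v_i'\ln\frac{v_i'}{v_i}-v_i'+v_i\Big).$$

With $v(A)=(nP_1(A),nP_2(A))$, we have $\phi_A(P_1,P_2)=\sqrt{2/n}\,|T(v(A))|$.

**Lemma A.1:**

(a) $|T(v)-T(v')|\le\frac32|v-v'|/\sqrt{\max(|v|,|v'|)}\le3\sqrt{|v-v'|}$. Hence, if a nonnegative random vector $V$ has mean $v$ and $\operatorname{Var}V_i\le v_i$, then $\mathbb E|T(V)-T(v)|\le3$.

(b) $|T(v')|\le|T(v)|+\sqrt{2D(v'\|v)}$.

(c) $2D(v'\|v)\ge\sum_i(v_i'-v_i)^2/\max(v_i,v_i')$. Moreover, for $v\ne0$, we have $|\partial_iT(v)|\le\frac32|v|^{-1/2}$ and $\sum_iv_i(\partial_iT(v))^2\le1$.

*Proof:* The cases $v=0$, $v'=0$ are immediate. Otherwise write $k=|v|$ and $r=(v_1-v_2)/k$, and define $k',r'$ likewise.

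For (a), let $k\ge k'$. Then

$$|T(v)-T(v')|\le\frac{|v-v'|}{\sqrt k}+k'\Big(\frac1{\sqrt{k'}}-\frac1{\sqrt k}\Big)\le\frac{|v-v'|+(k-k')/2}{\sqrt k}.$$

The claims follow from $k-k'\le|v-v'|\le2k$ and $\mathbb E|V-v|\le\sqrt{2|v|}$.

For (b), assume $D<\infty$ and, by symmetry, $r'\ge0$. The chain rule gives $D=D_1+k'D_2$, where

$$D_1=k'\ln\frac{k'}k-k'+k\ge(\sqrt{k'}-\sqrt k)^2,\qquad D_2=\int_r^{r'}\frac{r'-z}{1-z^2}\,dz .$$

If $r<0$, then $D_2\ge r'^2/2$, so $T(v')\le\sqrt{2D}$. If $r\ge0$, then $(r'-r)_+^2\le2(1-r^2)D_2$. By Cauchy–Schwarz,

$$T(v')-T(v)=(r'-r)\sqrt{k'}+r(\sqrt{k'}-\sqrt k)\le\sqrt{2(1-r^2)k'D_2}+r\sqrt{D_1}\le\sqrt{2D}.$$

The first claim in (c) is Taylor's theorem. For the others, compute $\nabla T=k^{-1/2}(1-r/2,\,-1-r/2)$, which gives $\sum_iv_i(\partial_iT)^2=1-3r^2/4$. ∎

We repeatedly use one observation: a head remains a head when points outside it are deleted from the layering.

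**Lemma A.2:** If $d\le n\le M$, then $\Lambda(M)\le\Lambda(n)+2d\ln(eM/n)$.

*Proof:* In an optimal layering of size $M$, keep the $b(n)$ layers with the most heads. They carry a fraction at least $b(n)/b(M)\ge n/(2M)$ of the heads. Pad with dummy symbols to $M$ points and keep $n$ at random. A head with $r\le d$ points survives with probability $\binom nr/\binom Mr\ge(n/(eM))^d$. ∎

For a list $Z$ of points, let $|A|_Z$ be the number of its entries in $A$.

**Lemma A.3:** Let $Z$ have $M$ entries, and let $\xi,\eta\in(0,1/2]$. There is a finite $\mathcal N\subseteq\mathcal A$ with

$$\ln|\mathcal N|\le(1+2\xi)\Lambda(M)+cd\ln\frac1{\xi\eta}$$

such that every $A\in\mathcal A$ with $|A|_Z>0$ has some $A'\in\mathcal N$ with $|A\triangle A'|_Z\le\eta|A|_Z$.

*Proof:* For $0\le j<b(M)$, take a maximal family $\mathcal N_j\subseteq\mathcal A$ whose members satisfy $2^j\le|A|_Z<2^{j+1}$ and pairwise differ in more than $\eta2^j$ entries. The union $\mathcal N$ has the approximation property. Suppose that $\Pi=|\mathcal N|\ge1$, and set

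$$H=d+\ln(4\Pi),\qquad q=8H/\eta,\qquad m=\lceil\log_2(2q)\rceil .$$

Form $R_j\subseteq X$ by selecting each entry of $Z$ independently with probability $\min(1,H/(\eta2^j))$. Call $A\in\mathcal N_j$ *good* if:

1. $A\cap R_j$ is nonempty and differs from $A'\cap R_j$ for every other $A'\in\mathcal N_j$;
2. $|A\cap R_j|\le q$;
3. $A$ misses every $R_i$ with $i\ge j+m$.

These conditions fail with probabilities at most $\Pi e^{-H}$, $2H/(\eta q)$ and $4H2^{-m}/\eta$, each at most $1/4$. We may thus fix the sets $R_j$, and one residue class of $j$ modulo $m$, so that this class contains at least $\Pi/(4m)$ good sets. From now on $j$ ranges over that class.

Let $\mathcal T_j$ consist of the nonempty sets of at most $d$ points contained in $A\cap R_j$ for some good $A\in\mathcal N_j$. Pajor's lemma [18] says that a finite family shatters at least as many sets as it has members. If $\mathcal N_j$ has $g\ge1$ good members, it follows that $|\mathcal T_j|\ge\max(g-1,1)\ge g/2$. By condition 3, the families $\mathcal T_j$ are disjoint.

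Now retain each point of each $R_j$ independently with probability $d/q$. Use the retained sets as layers, in decreasing order of $j$, keeping only the first occurrence of each point. A set $E\in\mathcal T_j$ becomes the head of a given good set containing it with probability at least $(d/q)^d(1-d/q)^q\ge(d/(e^2q))^d$. Therefore

$$N(M)\ge\frac{\Pi}{8m}\Big(\frac d{e^2q}\Big)^d .$$

Taking logarithms and using $m\le q$ gives

$$H\le\Lambda(M)+8d+2d\ln\frac{8H}{\eta d}\le\Lambda(M)+\xi H+8d+2d\ln\frac{16}{\xi\eta}.$$

Rearranging proves the lemma. ∎

### B. Proof of Theorem 3.1

We may assume $n\ge d$, because $\phi_A\le\sqrt2$. Fix a small $\xi>0$. Choose, in this order, a large integer $J$, a large $K$, a small $\eta$ and a large $C_1$, all depending only on $\xi$. Put

$$\Gamma=(1+5\xi)(\Lambda(n)+t)+C_1d .$$

Generate each of the $2n$ sample points by drawing a group of $J$ independent points from its distribution and picking one uniformly. Let $Z$ list all $2Jn$ points. For a set $A$, let $\hat v$ be its pair of sample counts, and define

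$$\bar v=\mathbb E[\hat v\mid Z],\qquad \Delta=\hat v-\bar v,\qquad k=|\bar v|=|A|_Z/J,\qquad g=\bar v-\frac{\Delta}{J-1}.$$

Thus $(J-1)g$ counts the unpicked points, which are independent of $(S_1,S_2)$.

*1) Approximation.* Condition on $Z$. Let $\mathcal N^{(i)}$, $i\ge0$, be the net of Lemma A.3 with accuracy $\eta2^{-i}$. By Lemma A.2,

$$\ln|\mathcal N^{(i)}|\le(1+2\xi)\Lambda(n)+C_\xi d+cdi\le(1+i)\Gamma .$$

The coordinates of $\hat v$ are independent sums of independent Bernoulli variables. By Chernoff's bound, each of the two terms of $D(\hat v\|\bar v)$ exceeds $y$ with probability at most $2e^{-y}$. Hence $\mathbb E\,e^{(1-\xi)D(\hat v\|\bar v)}\le4/\xi^2$. A union bound shows that $D(\hat v\|\bar v)\le\Gamma$ on all of $\mathcal N^{(0)}$, except with probability $e^{-t}/4$.

By Hoeffding's inequality, any two sets satisfy

$$|\Delta(A)-\Delta(A')|\le2\sqrt{2y\,|A\triangle A'|_Z}$$

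except with probability $4e^{-y}$. Apply this to $\mathcal N^{(0)}\times\{\emptyset\}$ with $y=3\Gamma$, and to each $\mathcal N^{(i)}\times\mathcal N^{(i+1)}$ with $y=(3i+5)\Gamma$. The total failure probability is at most $e^{-t}/4$.

The successive approximations of a set eventually agree with it on $Z$, so we may sum these increments. With probability at least $1-e^{-t}/2$, every $A\in\mathcal A$ with $k>0$ then has an approximation $A'\in\mathcal N^{(0)}$, whose quantities we mark with primes, such that

$$D(\hat v'\|\bar v')\le\Gamma,\qquad|\bar v-\bar v'|\le\eta k,\qquad|\hat v-\hat v'|\le J\eta k,$$

$$|\Delta-\Delta'|\le c\sqrt{J\eta k\Gamma},\qquad|\Delta|\le c\sqrt{Jk\Gamma}.$$

*2) Small sets.* If $k\le K\Gamma$, parts (a) and (b) of Lemma A.1 give

$$|T(\hat v)|\le|T(\bar v)|+\sqrt{2\Gamma}+6\sqrt{J\eta K\Gamma}\le|T(\bar v)|+(\sqrt2+\xi)\sqrt\Gamma .$$

*3) Large sets.* If $k>K\Gamma$, then $|\Delta|\le\xi k$. Write $T(\hat v)-T(\bar v)=\nabla T(z)\cdot\Delta$, with $z$ between $\bar v$ and $\hat v$. Then $|z|\ge k/2$, and both $\bar v'$ and $\hat v'$ lie within $2\xi k$ of $z$. By Lemma A.1(c) and Cauchy–Schwarz,

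$$(\nabla T(z)\cdot\Delta')^2\le2\Gamma\sum_i(z_i+2\xi k)(\partial_iT(z))^2\le2\Gamma(1+18\xi).$$

Also $|\nabla T(z)\cdot(\Delta-\Delta')|\le c\sqrt{J\eta\Gamma}\le\xi\sqrt\Gamma$.

*4) Symmetrization.* In both cases, Lemma A.1(a) gives $|T(\bar v)-T(g)|\le c\sqrt{\Gamma/J}\le\xi\sqrt\Gamma$. Thus, with probability at least $1-e^{-t}/2$,

$$|T(\hat v)|\le|T(g)|+(\sqrt2+c\xi)\sqrt\Gamma\quad\text{for all }A\in\mathcal A,\tag{7}$$

the case $k=0$ being trivial.

Suppose the samples admit a set $A$ with $|T(\hat v)|>|T(v(A))|+(\sqrt2+c\xi)\sqrt\Gamma+6$. For this set, Lemma A.1(a) gives $|T(g)-T(v(A))|\le6$ with conditional probability at least $1/2$, and then (7) fails. Such a set therefore exists with probability at most $e^{-t}$. Multiplying by $\sqrt{2/n}$ and taking $\xi$ small in terms of $\gamma$ proves (3). ∎

### C. Proof of Theorem 3.2

*1) Upper bounds.* Let $\epsilon$ be the square root in (3), taken with $\gamma/2$ and $t=\ln(2/\alpha)$. Then $\epsilon_n\le\epsilon$.

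Choose $A$ with $\phi_A(P_1,P_2)\ge\phi_{\mathcal A}(P_1,P_2)-n^{-1/2}$. By Lemma A.1(a), except with probability $\alpha/2$,

$$\phi_{\mathcal A}(S_1,S_2)\ge\phi_A(S_1,S_2)\ge\phi_{\mathcal A}(P_1,P_2)-(1+9/\alpha)/\sqrt n .$$

So the scan detector with threshold $\epsilon$ has radius at most $\epsilon+(1+9/\alpha)/\sqrt n$. Applying (3) to the set returned by the scan estimator bounds its loss by the same number. Squaring gives (4).

For the lower bounds, fix $\xi\le1/20$, small in terms of $\gamma$ and with $9\xi<1-2\alpha$. Write $\Lambda=\Lambda(n)$. We may assume that $\Lambda/d$ exceeds a large constant depending on $\xi$, since otherwise (5) and (6) are trivial. Because $\Lambda\le n\ln2$, we then have $n\ge d$. Counting subsets gives $\Lambda\le d\ln(en/d)$, and hence $n\ge\Lambda/\xi^3$. Put

$$L=\max\{1,\lfloor\ln n/(4\Lambda)\rfloor\}.$$

*2) A regular tree of heads.*

**Lemma C.1:** Let $u\ge1/\xi$. There are layers $B_1,\dots,B_L$ with at most $e^{2\Lambda}$ points in total, a point $x_0$ outside them, and a second partition of their points into sets $V_1,\dots,V_r$, with $r\le d$ and $|V_j|\le\xi^3n/\Lambda$. There are also a nonempty family $\mathcal E\subseteq V_1\times\dots\times V_r$ and numbers $h_j\in\{0\}\cup[u,\infty)$ such that:

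(i) each $E\in\mathcal E$, viewed as a set, is the head of some $A_E\in\mathcal A$ with $x_0\notin A_E$;

(ii) in the prefix tree of $\mathcal E$, every prefix of length $j-1$ has at least $e^{h_j}$ children;

(iii) the sum $H=\sum_jh_j$ satisfies $(1-3\xi)\Lambda-C_\xi du\le H\le\Lambda$.

*Proof:* Start with an optimal layering without empty layers, and fix a set $A_E$ for each of its $e^\Lambda$ heads $E$.

Some point $x_0$ of the first layer lies in at most half of the heads. If that layer has at least $2d$ points, this follows by averaging. Otherwise the layer carries at most $4^d\le e^\Lambda/2$ heads. Delete $x_0$ and the heads containing it. All remaining sets $A_E$ avoid $x_0$.

Keep the $L$ layers with the most heads, adding empty layers if necessary. This retains a fraction at least $1/(24\Lambda)$, because $b(n)\le3\ln n$ and $L\ge\ln n/(8\Lambda)$. Then keep only the heads of the most common size $r$.

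Pad the points with dummy symbols to $n$ in total. Choose disjoint random subsets $V_1,\dots,V_r$, each of size $m=\lfloor\xi^3n/\Lambda\rfloor\ge1$. A given head has one point in each with probability at least

$$r!\,(m/n)^r\ge\Big(\frac{\xi^3r}{2e\Lambda}\Big)^r\ge e^{-\xi\Lambda-C_\xi d}.$$

For some choice, the number $M_r\ge1$ of such heads thus satisfies $\ln M_r\ge(1-2\xi)\Lambda-C_\xi d$.

Prune their prefix tree from the bottom. Suppose that $M_j$ prefixes of length $j$ remain. Give a prefix of length $j-1$ *type* $i\ge0$ if its number of remaining children lies in $[e^{iu},e^{(i+1)u})$. Since $\sum_{i\ge0}2^{-i-1}=1$, some type $i_j$ accounts for at least $2^{-i_j-1}M_j$ children. Keep only the prefixes of this type, with their descendants, and put $h_j=i_ju$. Then

$$M_{j-1}\ge M_j\,e^{-(i_j+1)(u+\ln2)}.$$

Later steps delete whole subtrees, so (ii) holds at the end. Since $M_0=1$,

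$$H\ge\frac{u}{u+\ln2}\ln M_r-du\ge(1-3\xi)\Lambda-C_\xi du .$$

The tree has at least $e^H$ leaves, so $H\le\Lambda$. Finally, delete all points that belong to no remaining head. At most $de^\Lambda\le e^{2\Lambda}$ points remain. ∎

*3) The hidden change.* Put $\beta=(1-\xi)^3$ and $\theta_l=\xi e^{-2\Lambda(L-l)}$. For $x\in V_j\cap B_l$, let

$$\theta(x)=\theta_l,\qquad w(x)=\beta h_j/\theta_l^2 .$$

The total weight is at most $\xi n$. If $L=1$, this follows from $|V_j|\le\xi^3n/\Lambda$ and $H\le\Lambda$. If $L\ge2$, then $n\ge e^{4\Lambda L}$, and the total is at most $e^{2\Lambda}\Lambda\xi^{-2}e^{4\Lambda(L-1)}\le\xi n$.

On the layers, define

$$P_0(x)=\frac{w(x)}n,\qquad P_1^E(x)=(1+\theta(x)1_E(x))P_0(x),\qquad P_2^E(x)=(1-\theta(x)1_E(x))P_0(x).$$

Each distribution puts its remaining mass, at least $1-2\xi$, on $x_0$.

If $E\subseteq B_l$, then $w(E)=\beta H/\theta_l^2$. The other weighted points of $A_E$ lie in later layers and have total weight at most $e^{2\Lambda}e^{-4\Lambda}w(E)\le\xi w(E)$. Under $(P_1^E,P_2^E)$, therefore,

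$$T(v(A_E))\ge\tau:=\sqrt{\frac{2\beta H}{1+\xi}},\qquad 2\tau^2\ge(4-c\xi)\Lambda-C_\xi du.\tag{8}$$

We work with independent Poisson counts. For each point $x$ of the layers and each collection $i$, observe a *main* count of mean $nP_i(x)$ and a *spare* count of mean $\xi nP_i(x)$. Let $\mathbb P$ be their law under $(P_0,P_0)$. Let $\mathbb Q$ be their law under $(P_1^E,P_2^E)$, where $E$ is drawn by descending the prefix tree through uniformly chosen children.

The laws $\mathrm{Bin}(n,q)$ and $\mathrm{Poi}(nq)$ are within $q$ in total variation [23]. For each pair of distributions above, the main counts are thus within $4\xi$ of the counts that true samples produce outside $x_0$. We turn them into samples by adding copies of $x_0$, truncating if necessary, and shuffling. This conversion does not depend on the pair.

**Lemma C.2:** $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\xi^{-1}d\,e^{-\xi^2u}$.

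*Proof:* Given $E$, the likelihood ratio is $\prod_{x\in E}Y_x$, where $Y_x=(1+\theta(x))^{a_x}(1-\theta(x))^{b_x}$ and $a_x,b_x$ are the total counts at $x$ in the two collections. Under $\mathbb P$, the $Y_x$ are independent with mean one.

Put $s=1+\xi$. Since $0\le\binom s{2i}\le\binom s2$ for $i\ge1$, the binomial series gives

$$(1+\theta)^s+(1-\theta)^s-2\le\frac{\xi\theta^2}{1-\xi}\qquad(0\le\theta\le\xi).$$

For $x\in V_j$, it follows that

$$\ln\mathbb EY_x^s\le(1+\xi)w(x)\frac{\xi\theta(x)^2}{1-\xi}\le\xi(1-\xi)h_j .$$

Independent nonnegative variables $U_i$ satisfy

$$\mathbb E\Big(\sum_iU_i\Big)^s\le\Big(\sum_i\mathbb EU_i\Big)^s+\sum_i\mathbb EU_i^s.\tag{9}$$

Indeed, write the left side as $\sum_i\mathbb E\,U_i(U_i+\sum_{j\ne i}U_j)^\xi$, and use the subadditivity and concavity of $z^\xi$.

Set $W_p=1$ at each leaf $p$. For a prefix $p$ of length $j-1$ with $K\ge e^{h_j}$ children $px$, set $W_p=K^{-1}\sum_xY_xW_{px}$. At the root this is $W=d\mathbb Q/d\mathbb P$.

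The variables $W_{px}$ may depend on one another, but they involve only the counts in $V_{j+1},\dots,V_r$. Condition on those counts. Then (9) and Jensen's inequality give

$$\mathbb EW_p^s\le\big(1+K^{-\xi}e^{\xi(1-\xi)h_j}\big)\frac1K\sum_x\mathbb EW_{px}^s .$$

If $h_j\ge u$, the first factor is at most $1+e^{-\xi^2u}$. If $h_j=0$, then $Y_x=1$ and the factor can be replaced by $1$. Hence $\ln\mathbb E_{\mathbb P}W^s\le de^{-\xi^2u}$. Finally, Jensen's inequality gives $\mathbb E_{\mathbb Q}\ln W\le\xi^{-1}\ln\mathbb E_{\mathbb P}W^s$. ∎

*4) Detection.* Take $u=C_\xi\ln2d$, so that the divergence is at most $2\xi^2$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are within $\xi$ in total variation. For any detector on true samples, the false alarm probability and the miss probability averaged over $E$ thus sum to at least $1-9\xi>2\alpha$. Every alternative has $\phi_{\mathcal A}\ge\tau\sqrt{2/n}$. So $n\rho_n^2\ge2\tau^2$, and (8) gives (6).

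For the remaining two bounds, take $u=C_\xi$, so that the divergence is at most $d$. By data processing, every event $G$ then satisfies

$$\mathbb Q(G)\ln\frac1{\mathbb P(G)}\le d+\ln2\le2d.\tag{10}$$

*5) Threshold.* Let $F$ be the maximum over $E\in\mathcal E$ of $|T|$ evaluated at the main counts in $A_E$. The pooled main counts, obtained by adding the two collections at each point, have the same law under $\mathbb P$ and $\mathbb Q$.

Under $\mathbb P$, given the pooled counts, the points are assigned to the two collections by independent uniform signs. As a function of these signs, $F$ is convex and $1$-Lipschitz. Let $\mu$ be its conditional median. Talagrand's inequality for such functions [24] states that

$$\mathbb P\{|F-\mu|\ge y\}\le4e^{-y^2/16}.$$

For $y=C_\xi\sqrt d$, this event has probability at most $\xi$ under $\mathbb P$ and, by (10), under $\mathbb Q$.

By (8) and Lemma A.1(a), $\mathbb Q\{F\ge\tau-3/\xi\}\ge1-\xi$. Hence $\mu\ge\tau-3/\xi-y$ with $\mathbb Q$-probability at least $1-2\xi$. Since $\mu$ depends only on the pooled counts, the same holds under $\mathbb P$. Thus

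$$\mathbb P\{F\ge\tau-3/\xi-2y\}\ge1-3\xi .$$

For true samples from $P_0$, the probability is at least $1-7\xi>\alpha$. Therefore $\epsilon_n\sqrt{n/2}\ge\tau-C_\xi\sqrt d$.

*6) Estimation.* Suppose an estimator achieves loss $\lambda$, and run it on the converted main counts. If its output contains $x_0$, replace the output by its complement. This cannot decrease $\phi$ under any $(P_1^E,P_2^E)$, because $x_0$ carries more than half of the mass. Call the resulting set $\hat A$. With $\mathbb Q$-probability at least $1-\alpha-4\xi$,

$$|T(v(\hat A))|\ge\tau-\lambda\sqrt{n/2}.$$

Let $G$ be the event that $|T|$, evaluated at the spare counts in $\hat A$, is at least

$$y=\sqrt\xi\,\big(\tau-\lambda\sqrt{n/2}\big)-3/\xi .$$

Given $E$ and $\hat A$, these counts are Poisson with mean $\xi v(\hat A)$. Lemma A.1(a) therefore gives $\mathbb Q(G)\ge1-\alpha-5\xi\ge1/4$. If $y>0$, Hoeffding's inequality, conditional on the total spare count in $\hat A$, gives $\mathbb P(G)\le2e^{-y^2/2}$. By (10), $y\le\sqrt{18d}$. Hence $\lambda_n\sqrt{n/2}\ge\tau-C_\xi\sqrt d$.

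Finally, $(\tau-a)_+^2\ge(1-\xi)\tau^2-a^2/\xi$ for $a\ge0$. Together with (8), steps 5 and 6 prove (5). ∎

### D. Proofs of the Corollaries

*Corollary 3.3.* Let $d'=\min(d,n)$. Bounds (4) and (5) hold with $d'$ in place of $d$, because $n\epsilon_n^2,n\lambda_n^2\le2n$ and $\Lambda(n)\le n\ln2$. A shattered set gives $N(n)\ge2^{d'}-1$, and the upper bound follows.

For the lower bound, let $K$ be a large integer depending on $\alpha$, and put $r=\lfloor d'/K\rfloor$. If $r\ge1$, choose $r$ disjoint groups of $K$ points in a shattered set. Restrict the space to these points, and restrict the class to the sets having one point in each group. Neither restriction increases $\epsilon_n$ or $\lambda_n$.

The restricted class has dimension $r$ and at least $K^r$ heads. By (5) with $\gamma=1$, both $n\epsilon_n^2$ and $n\lambda_n^2$ are at least $3r\ln K-Cr\ge r$. Thus both exceed $d'/K-1$, also when $r=0$. Combining this with the lower bound $3\Lambda(n)-Cd'$ completes the proof. ∎

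*Corollary 3.4.* Suppose $N_0$ is unbounded. The sunflower lemma [25] states that any sufficiently large family of sets of a given size contains $n$ members whose pairwise intersections all equal one common core. Apply it to the heads in a single layer, and pick one point outside the core from each of the $n$ members. These points carry $n$ singleton heads, so $N_0(n)\ge n$. By (2), $\Lambda(n)\sim\ln N_0(n)$.

Suppose instead that $N_0$ is bounded and $N$ is not. Then there are layerings in which arbitrarily many layers carry a head. Keep one point of one head from each of $b(n)$ such layers. This gives $N(n)\ge b(n)$, and (2) yields $\Lambda(n)\sim\ln\ln n$.

In both cases $\Lambda(n)\to\infty$, so Theorem 3.2 gives the stated asymptotics on letting $n\to\infty$ and then $\gamma\to0$. If $N$ is bounded, (4) gives case 1. ∎

## References

[1] T. He, S. Ben-David, and L. Tong, "Nonparametric change detection and estimation in large-scale sensor networks," *IEEE Trans. Signal Processing*, vol. 54, 2006.

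[2] D. Kifer, S. Ben-David, and J. Gehrke, "Detecting change in data streams," in *Proc. VLDB*, 2004.

[3] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[4] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[5] K. S. Alexander, "Rates of growth and sample moduli for weighted empirical processes indexed by sets," *Probab. Theory Related Fields*, vol. 75, 1987.

[6] E. Giné and V. Koltchinskii, "Concentration inequalities and asymptotic results for ratio type empirical processes," *Ann. Probab.*, vol. 34, 2006.

[7] S. Hanneke and L. Yang, "Minimax analysis of active learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[8] D. Jaeschke, "The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals," *Ann. Statist.*, vol. 7, 1979.

[9] N. Zhivotovskiy and S. Hanneke, "Localization of VC classes: Beyond local Rademacher complexities," arXiv:1606.00922.

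[10] E. Arias-Castro, D. L. Donoho, and X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[11] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, vol. 39, 2011.

[12] G. Walther, "Optimal and fast detection of spatial clusters with scan statistics," *Ann. Statist.*, vol. 38, 2010.

[13] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Ann. Statist.*, vol. 38, 2010.

[14] K. Dutta, E. Ezra, and A. Ghosh, "Two proofs for shallow packings," *Discrete Comput. Geom.*, vol. 56, 2016.

[15] N. H. Mustafa, "A simple proof of the shallow packing lemma," *Discrete Comput. Geom.*, vol. 55, 2016.

[16] A. Kupavskii and N. Zhivotovskiy, "When are epsilon-nets small?" *J. Comput. Syst. Sci.*, vol. 110, 2020.

[17] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, 1978.

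[18] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[19] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[20] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Adv. Math.*, vol. 22, 1976.

[21] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, vol. 36, 2008.

[22] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," in *Proc. FOCS*, 2016; arXiv:1601.05557.

[23] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[24] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, 1996.

[25] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.
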